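\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}_{n,k}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{An elementary proof of posterior contraction in stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian analyses of the stochastic block model often place a
multinomial-Dirichlet prior on the cluster labels and uniform priors on the
connection probabilities. Pati and Bhattacharya showed that, with $n$ nodes and
$k$ clusters, the resulting posterior contracts in mean squared error at the
nearly minimax rate $k^2\log(n/k)/n^2+(\log k)/n$. In this article, we give a
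short and self-contained proof of their theorem. A beta integral shows that the
marginal likelihood dominates every likelihood in the model, for every network,
up to an explicit factor. Inserting this bound into Bayes' formula leaves a
product of Bernoulli affinities, and the theorem follows. No tests, covering
numbers, Kullback--Leibler neighborhoods or exceptional events are involved. The
proof gives a finite-sample bound with explicit constants, and does not need the
true probabilities to be bounded away from zero and one.
\end{abstract}

\section{Introduction}

The stochastic block model \citep{holland1983} describes a network whose $n$
nodes fall into $k$ unobserved groups, the chance of an edge being determined by
the groups of its endpoints. A basic task is to estimate the $n\times n$ matrix
$\theta$ of edge probabilities, for which the minimax mean squared error is of
order $k^2/n^2+(\log k)/n$ \citep{gao2015}. \citet{pati2015} showed that the
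posterior under the conjugate prior of \citet{nowicki2001} attains this rate, up
to a factor $\log(n/k)$ in the first term; see also \citet{ghosh2020}.
\citet{gao2020} obtained the exact minimax rate with a different, specially
designed prior.

The proof of \citet{pati2015} follows the testing method of \citet{ghosal2000}.
It cuts the parameter space into annuli, covers each annulus by comparing
volumes of ellipsoids, and combines tests against the balls of the cover. The
denominator of the posterior is bounded separately, on an event of high
probability, through the prior mass near the truth. One can instead check the
entropy and prior mass conditions of a general theorem \citep{ghosal2007}, a
route close to that of \citet{jiang2021} for a related prior. The tests and the
denominator bound are then still needed, inside the proof of the general
theorem. Test-free arguments are available when the likelihood is raised to a
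power less than one \citep{walker2001,zhang2006,bhattacharya2019}, but that
changes the posterior.

In this article, we treat the ordinary posterior by means of one deterministic
inequality. Let $L_\theta(A)$ be the likelihood of a network $A$ and $m(A)$ its
marginal likelihood. We show that $L_\theta(A)\le K m(A)$ for all $A$ and all
$\theta$ in the model, with an explicit $K$. Using this once at the truth
$\theta^0$ and once at a competing value $\theta$ gives
\[
\frac{L_{\theta^0}(A)L_\theta(A)}{m(A)}\le K\sqrt{L_{\theta^0}(A)L_\theta(A)}.
\]
Summed over $A$, the left side is the expected density of the posterior with
respect to the prior, and the right side is at most
$K\exp(-\norm{\theta-\theta^0}^2/2)$. Integration over $\theta$ completes the
proof. The use of the inequality at $\theta^0$ replaces the denominator bound,
and its use at $\theta$ replaces the tests.

The ingredients have precedents. Passing to the square root of the likelihood
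ratio, with the remaining factor controlled by the maximized likelihood, is an
idea of \citet{walker2001} in the context of consistency. For block models with
known connection probabilities, \citet[Proposition 3.1]{kleijn2021} and
\citet[Lemma 2]{alaluusua2022} bound the expected posterior mass of a set of
labelings by Hellinger affinities. Their bounds are the closest in form to ours,
but require the prior to have an atom at the truth. Uniform comparisons of a
likelihood with a mixture are classical in universal coding and prediction
\citep[Chapter 9]{cesa2006}. \citet[Proposition 3.1]{cerqueira2018} proved one
for block models with $\mathrm{Beta}(1/2,1/2)$ priors, in order to estimate the
number of clusters. Our contribution is to observe that such a comparison
controls both the numerator and the denominator of the posterior, accurately
enough to give the whole theorem. None of the cited results is used in the
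proof.

\section{Preliminaries}

We write $\norm{B}=(\sum_{i,j}B_{ij}^2)^{1/2}$ for the Frobenius norm of a
matrix $B$. Empty products and $0^0$ are equal to one. For integers
$0\le x\le N$, we shall need the beta integral
\begin{equation}\label{eq:beta}
\int_0^1u^x(1-u)^{N-x}\,du=\frac{x!\,(N-x)!}{(N+1)!}
=\frac{1}{N+1}\binom{N}{x}^{-1}.
\end{equation}

\section{Stochastic block models}

We keep the setting of \citet{pati2015}, in which edges are directed and
self-loops are allowed. The data form a matrix $A\in\{0,1\}^{n\times n}$ of
independent $\mathrm{Bernoulli}(\theta_{ij})$ variables, with likelihood
\[
L_\theta(A)=\prod_{i,j=1}^n\theta_{ij}^{A_{ij}}(1-\theta_{ij})^{1-A_{ij}}.
\]
Expectation under this law is denoted by $\bbE_\theta$. Let $1\le k\le n$ and
$\Z=\{1,\ldots,k\}^n$. A labeling $z\in\Z$ and a matrix $Q\in[0,1]^{k\times k}$
determine edge probabilities $\theta^{z,Q}_{ij}=Q_{z_iz_j}$, and the parameter
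space $\Theta_k$ consists of all the matrices $\theta^{z,Q}$. We write $n_r$ for
the number of nodes with $z_i=r$, which may be zero.

Under the prior, $Q$ is independent of $(\pi,z)$, and
\begin{align}
Q_{rs}&\stackrel{\mathrm{iid}}{\sim}U(0,1), && 1\le r,s\le k,\label{eq:p1}\\
z_i\mid\pi&\stackrel{\mathrm{iid}}{\sim}\mathrm{Categorical}(\pi_1,\ldots,\pi_k),
 && 1\le i\le n,\label{eq:p2}\\
\pi&\sim\mathrm{Dirichlet}(\alpha_1,\ldots,\alpha_k).\label{eq:p3}
\end{align}
The hyperparameters are fixed, in the sense that $1/b\le\alpha_r\le b$ for a
constant $b\ge1$ not depending on $n$ or $k$. We put $c=2+2\log_2b$; for the
default choice $\alpha_r=1/2$, this gives $c=4$.

Let $p(z)$ be the marginal prior probability of $z$, and let $\Pi$ be the prior
law of $\theta^{z,Q}$. The marginal likelihood, which is positive, and the
posterior are
\begin{equation}\label{eq:bayes}
m(A)=\sum_{z\in\Z}p(z)\int L_{\theta^{z,Q}}(A)\,dQ,\qquad
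\Pi_n(U\mid A)=\int_U\frac{L_\theta(A)}{m(A)}\,\Pi(d\theta),
\end{equation}
where $dQ$ is Lebesgue measure on $[0,1]^{k\times k}$. The only property of
$p(z)$ that we use is the following.

\begin{lemma}\label{lem:prior}
For every $z\in\Z$, we have $p(z)\ge k^{-cn}$.
\end{lemma}

\begin{proof}
If $k=1$, then $p(z)=1$. Let $k\ge2$ and $\alpha_\cdot=\sum_r\alpha_r$. For
$j\ge0$, we have $\alpha_r+j\ge(j+1)/b$ and $\alpha_\cdot+j\le bk(j+1)$. The
Dirichlet integral therefore gives
\[
p(z)=\frac{\prod_{r=1}^k\prod_{j=0}^{n_r-1}(\alpha_r+j)}
{\prod_{j=0}^{n-1}(\alpha_\cdot+j)}
\ge\frac{1}{(b^2k)^n}\,\frac{n_1!\cdots n_k!}{n!}\ge(bk)^{-2n},
\]
the last step because the multinomial coefficients sum to $k^n$. Finally,
$b\le k^{\log_2b}$.
\end{proof}

\section{Posterior convergence rates in stochastic block models}

We now state the main result. Its second part contains Theorem 4.1 of
\citet{pati2015}. Define
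\[
K=K_{n,k}=\Big(1+\frac{n^2}{k^2}\Big)^{k^2}k^{cn},\qquad
\epsilon_n^2=\frac{k^2\log(n/k)}{n^2}+\frac{\log k}{n}.
\]

\begin{theorem}\label{thm:main}
Let the prior be given by \eqref{eq:p1}--\eqref{eq:p3}. For all $1\le k\le n$,
all $\theta^0\in\Theta_k$ and all $t\ge0$,
\begin{equation}\label{eq:finite}
\bbE_{\theta^0}\Pi_n\big\{\norm{\theta-\theta^0}^2>t\mid A\big\}\le Ke^{-t/2}.
\end{equation}
Consequently, if $k=k_n$ satisfies $\limsup_n k/n<1$, then for every
sufficiently large constant $M$,
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\ \sup_{\theta^0\in\Theta_k}\bbE_{\theta^0}
\Pi_n\Big\{\frac1{n^2}\norm{\theta-\theta^0}^2>M^2\epsilon_n^2\ \Big|\ A\Big\}=0.
\end{equation}
\end{theorem}

\begin{rem}
The original theorem assumes that all $\theta^0_{ij}$ lie in $(\delta,1-\delta)$
for a fixed $\delta>0$, and its proof uses that no true cluster is empty.
Neither condition is needed here. When $\alpha_r=1/2$ and $k\le n/2$, the proof
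below shows that $M=3$ suffices, and that the supremum in \eqref{eq:rate} is
then at most $\exp(-n^2\epsilon_n^2/2)$.
\end{rem}

\begin{rem}
\citet{pati2015} have $k\ll n$ in view, and do not state the condition
$\limsup_n k/n<1$. Nothing is lost by imposing it, since their conclusion is
false without it. Indeed, suppose that $k/n\to1$ along a subsequence, so that
$\epsilon_n\to0$ there. Let $z^0_i=\min(i,k)$, and draw $Q^0$ uniformly from
$\{1/4,3/4\}^{k\times k}$. Then draw $A$ from $\theta^0=\theta^{z^0,Q^0}$, and
$\theta$ from $\Pi_n(\cdot\mid A)$. For $i,j<k$, the entry
$\theta^0_{ij}=Q^0_{ij}$ governs only the observation $A_{ij}$. Given
$(A,\theta)$, these entries are thus independent, and take each of their two
values with probability at least $1/4$. One of the two values is at distance at
least $1/4$ from $\theta_{ij}$. Hence $16\norm{\theta-\theta^0}^2$
stochastically dominates a $\mathrm{Binomial}((k-1)^2,1/4)$ variable, and
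$\norm{\theta-\theta^0}^2/n^2>1/80$ with probability tending to one. This
probability is an average over $Q^0$, so the same holds for some nonrandom
sequence of matrices $Q^0$ with entries in $\{1/4,3/4\}$.
\end{rem}

Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, after the two
lemmas below.

\subsection{Two bounds on the likelihood}

The first lemma says that no member of the model fits any network much better
than the prior mixture does.

\begin{lemma}\label{lem:dom}
For every $\theta\in\Theta_k$ and every $A\in\{0,1\}^{n\times n}$, we have
$L_\theta(A)\le Km(A)$.
\end{lemma}

\begin{proof}
A binomial probability is at most one. Thus, by \eqref{eq:beta}, for
$q\in[0,1]$ and integers $0\le x\le N$,
\begin{equation}\label{eq:block}
q^x(1-q)^{N-x}\le\binom Nx^{-1}=(N+1)\int_0^1u^x(1-u)^{N-x}\,du.
\end{equation}
Write $\theta=\theta^{z,Q}$. The block $\{(i,j):z_i=r,\ z_j=s\}$ contributes to
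$L_\theta(A)$ a factor $q^x(1-q)^{N-x}$, where $q=Q_{rs}$, $N=n_rn_s$ and $x$ is
the number of edges in the block. Multiplying \eqref{eq:block} over the $k^2$
blocks gives
\[
L_\theta(A)\le\Big\{\prod_{r,s=1}^k(1+n_rn_s)\Big\}
\int L_{\theta^{z,Q'}}(A)\,dQ'.
\]
The $k^2$ numbers $1+n_rn_s$ have average $1+n^2/k^2$, so their product is at
most $(1+n^2/k^2)^{k^2}$ by the arithmetic--geometric mean inequality. By
\eqref{eq:bayes} and Lemma \ref{lem:prior}, the integral is at most
$m(A)/p(z)\le k^{cn}m(A)$.
\end{proof}

The second lemma is the standard bound on the Hellinger affinity between
products of Bernoulli laws. Sums over $A$ run over $\{0,1\}^{n\times n}$.

\begin{lemma}\label{lem:aff}
For all $\theta,\theta^0\in[0,1]^{n\times n}$, we have
$\sum_A\sqrt{L_{\theta^0}(A)L_\theta(A)}\le\exp(-\norm{\theta-\theta^0}^2/2)$.
\end{lemma}

\begin{proof}
The sum is the product over $(i,j)$ of $\sqrt{uv}+\sqrt{(1-u)(1-v)}$, with
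$u=\theta^0_{ij}$ and $v=\theta_{ij}$. Since
$2\sqrt{u(1-u)v(1-v)}\le u(1-u)+v(1-v)$, the square of this factor is at most
\[
uv+(1-u)(1-v)+u(1-u)+v(1-v)=1-(u-v)^2\le e^{-(u-v)^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Applying Lemma \ref{lem:dom} to $\theta^0$ and to $\theta\in\Theta_k$, and
taking the geometric mean, we get
$\sqrt{L_{\theta^0}(A)L_\theta(A)}\le Km(A)$. Let
$U=\{\theta\in\Theta_k:\norm{\theta-\theta^0}^2>t\}$. By \eqref{eq:bayes}, this
inequality and Lemma \ref{lem:aff}, in that order,
\begin{equation}\label{eq:chain}
\begin{split}
\bbE_{\theta^0}\Pi_n(U\mid A)
&=\int_U\sum_A\frac{L_{\theta^0}(A)L_\theta(A)}{m(A)}\,\Pi(d\theta)\\
&\le K\int_U\sum_A\sqrt{L_{\theta^0}(A)L_\theta(A)}\,\Pi(d\theta)
\le Ke^{-t/2}.
\end{split}
\end{equation}
This is \eqref{eq:finite}.

For \eqref{eq:rate}, choose $\rho\in(0,1)$ such that $k\le\rho n$ for all large
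$n$, and put $C=\max\{c,\,2+\log2/\log(1/\rho)\}$. For such $n$,
\[
\log(1+n^2/k^2)\le\log2+2\log(n/k)\le C\log(n/k),
\]
and so $\log K\le Cn^2\epsilon_n^2$. With $t=M^2n^2\epsilon_n^2$, the right side
of \eqref{eq:finite} is at most $\exp\{-(M^2/2-C)n^2\epsilon_n^2\}$. This tends
to zero whenever $M^2>2C$, because
$n^2\epsilon_n^2\ge\log(n/k)+\log k=\log n$.
\end{proof}

\section{Discussion}

The prior enters the proof only through Lemma \ref{lem:dom}. In particular,
\eqref{eq:finite} holds for any prior on the labels that has full support and is
independent of $Q$, once the factor $k^{cn}$ in $K$ is replaced by
$1/\min_zp(z)$.

\citet{pati2015} ask about adaptation when $k$ is unknown and given a prior.
\citet{gao2020} achieved this for their prior by penalizing the complexity of
each model, and the same device fits the present argument. Give the model with
$l$ clusters, $1\le l\le n$, prior weight $w_l\propto l^{-4}/K_{n,l}$, and let
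$\bar m$ be the overall marginal likelihood. Lemma \ref{lem:dom} gives
$L_\theta\le(K_{n,l}/w_l)\,\bar m$ for $\theta\in\Theta_l$. For
$\theta^0\in\Theta_k$, the calculation \eqref{eq:chain} then bounds the expected
posterior probability of $\{\norm{\theta-\theta^0}^2>t\}$ by
\[
\sum_{l=1}^nw_l\Big(\frac{K_{n,k}K_{n,l}}{w_kw_l}\Big)^{1/2}e^{-t/2}
=k^2K_{n,k}\,e^{-t/2}\sum_{l=1}^n\frac1{l^2}\le2k^2K_{n,k}\,e^{-t/2}.
\]
Since $\log(2k^2)\le3\log n\le3n^2\epsilon_n^2$ for $n\ge2$, the conclusion
\eqref{eq:rate} persists with a larger $M$, without knowledge of $k$. We have
not addressed whether the factor $\log(n/k)$ in $\epsilon_n^2$ can be removed
under uniform priors on $Q$.

\end{document}
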